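# The universal limit laws of homogeneous polynomial forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-diagonal homogeneous polynomial forms of fixed orders at least two in i.i.d. normal variables keep a normal limit when the variables are replaced by independent standardized ones with bounded third absolute moments. This is due to Nourdin, Peccati and Reinert, and to Bai and Taqqu for forms with infinitely many terms. We characterize all limit laws with this property and obtain a dichotomy. Either the convergence always passes to every martingale difference sequence with unit conditional variances and uniformly integrable squares, or for each non-Gaussian i.i.d. sequence there are forms for which it fails. The first case occurs whenever each marginal of the limit has a Laplace transform that is finite on a half-line. For a single quadratic form this condition is also necessary. We apply the characterization to show that all Hermite processes are universal, in the sense of finite-dimensional distributions. We also prove the critical functional limit theorem of Bai and Taqqu for i.i.d. noise with only two moments.

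## 1 Introduction

Nourdin, Peccati and Reinert [18] studied the off-diagonal homogeneous polynomial forms
$$Q_k(f_n,\mathbf X)=\sum_{i_1,\ldots,i_k}f_n(i_1,\ldots,i_k)X_{i_1}\cdots X_{i_k},\qquad k\ge2,\tag{1}$$
where $f_n$ is symmetric, finitely supported and zero on the diagonals. Suppose that a vector of such forms is asymptotically normal when $\mathbf X$ is an i.i.d. standard normal sequence $\mathbf Z$. They proved that it then has the same limit for all independent standardized $X_i$ with $\sup_i\mathbb E|X_i|^3<\infty$. Bai and Taqqu [3, Theorem 2.1] extended this to square summable $f_n$.

The strength of the result is that its hypothesis concerns only the limit law. The invariance principles of Rotar [20] and of Mossel, O'Donnell and Oleszkiewicz [15] allow any limit, but they assume that each variable has small influence. Caravenna, Sun and Zygouras [8] proved such a principle for independent variables with uniformly integrable squares.

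Besides the normal law, the centered chi-square law is known to be universal [18, Theorem 1.12]. Later work on normal limits replaced $\mathbf Z$ by other reference sequences [17, 19], let the dimension grow [13], or treated processes [10]. For quadratic forms with coefficients in $\{0,1\}$, Bhattacharya, Das, Mukherjee and Mukherjee [5] found all limits and studied their dependence on the noise. To our knowledge, the class of universal limit laws has not been determined.

We characterize this class in Theorem 2.3. The only obstruction is that the law can be written as $A+\zeta B$, where $A$ and $B\ne0$ are Gaussian polynomials of suitable weighted degrees and $\zeta$ is an independent normal variable. The theorem also replaces independence by a martingale condition and identifies the exact moment assumption. Its proof uses the description of the limits of Wiener chaos due to Herry, Malicet and Poly [12] and Assaad [1].

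The obstruction can often be decided directly from the law. One tail lighter than every exponential rules it out, which covers the normal and chi-square cases at once. For one-dimensional limits with an exponential moment we give the full list of universal laws. For long memory, we show that convergence to a Hermite process needs to be checked only for Gaussian noise, whatever the coefficients.

Section 2 contains the characterization and the two explicit criteria (Theorems 2.8 and 2.10). Section 3 treats Hermite limits and the boundary between short and long memory. Those results are stated in Section 3.2 and proved in Sections 3.3 and 3.4.

## 2 Universal limit laws of homogeneous polynomial forms

By a *noise* we mean a sequence $\mathbf X=(X_i)_{i\in\mathbb Z}$, adapted to a filtration $(\mathcal F_i)$, such that
$$\mathbb E[X_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[X_i^2\mid\mathcal F_{i-1}]=1.$$
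It is *admissible* if $\{X_i^2\}$ is uniformly integrable. Independent standardized variables are admissible if they are identically distributed or have bounded third absolute moments.

Successive conditioning shows that the products $X_S=\prod_{i\in S}X_i$, with $S$ finite, are orthonormal. We write a *form of order $k$* as $Q=\sum_{|S|=k}c_Sx_S$, where $\|Q\|^2:=\sum c_S^2<\infty$. This is (1) with $c_S=k!f_n(S)$. The series $Q(\mathbf X)$ converges in $L^2$ and has variance $\|Q\|^2$. Set
$$\operatorname{Inf}_i(Q)=\sum_{S\ni i}c_S^2,\qquad\tau(Q)=\sup_i\operatorname{Inf}_i(Q).$$

Fix a finite or countable set $J$ and a bounded family of orders $\mathbf k=(k_j)_{j\in J}$, with $k_j\ge2$. Give $\mathbb R^J$ the product topology. Let $\mathcal L_{\mathbf k}$ be the set of laws $\nu$ such that
$$\big(Q_{n,j}(\mathbf Z)\big)_{j\in J}\xrightarrow{d}\nu\tag{2}$$
for some forms $Q_{n,j}$ of orders $k_j$. The marginals of $\nu$ are denoted by $\nu_j$.

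**Definition 2.1.** A noise $\mathbf X$ *inherits* $\nu\in\mathcal L_{\mathbf k}$ if $(Q_{n,j}(\mathbf X))_{j\in J}\xrightarrow{d}\nu$ for all forms of orders $\mathbf k$ satisfying (2). The law $\nu$ is *universal* at the orders $\mathbf k$ if every admissible noise inherits it.

A *weighted family* is a countable family $G=(G_\lambda)_{\lambda\in\Lambda}$ of i.i.d. standard normal variables, together with positive integers $w_\lambda$. Let $H_a$ be the monic Hermite polynomials. For a finitely supported multi-index $\alpha$, put
$$H_\alpha(G)=\prod_\lambda H_{\alpha_\lambda}(G_\lambda),\qquad w(\alpha)=\sum_\lambda w_\lambda\alpha_\lambda.$$
Let $\mathcal P_k(G)$ be the closed span in $L^2$ of the $H_\alpha(G)$ with $w(\alpha)=k$. Its elements are *Gaussian polynomials*, meaning that they lie in a finite sum of Wiener chaoses. The *degree* of a Gaussian polynomial is the order of its highest nonzero chaos component.

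**Definition 2.2.** The law $\nu$ *splits* at the orders $\mathbf k$ if it is the law of $(A_j+\zeta B_j)_{j\in J}$, where $G$ is a weighted family, $\zeta$ is standard normal and independent of $G$,
$$A_j\in\mathcal P_{k_j}(G),\qquad B_j\in\mathcal P_{k_j-1}(G),$$
and at least one $B_j$ is nonzero.

**Theorem 2.3.** *For $\nu\in\mathcal L_{\mathbf k}$, the following are equivalent.*

1. *The law $\nu$ is universal.*
2. *Some non-Gaussian i.i.d. noise inherits $\nu$.*
3. *Whenever (2) holds, $\tau(Q_{n,j})\to0$ for every $j$.*
4. *The law $\nu$ does not split.*

*Moreover, if $\nu\neq\delta_0$, every noise that inherits $\nu$ is admissible.*

**Remark 2.4.** No bound on the variances is assumed. By Gaussian hypercontractivity and the Paley–Zygmund inequality, (2) implies $\sup_n\|Q_{n,j}\|<\infty$ for each $j$. Hence all moments converge in (2).

We need three lemmas. For independent variables, the first is contained in [8].

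**Lemma 2.5.** *Let $\mathbf X$ be admissible. Let $Q_{n,1},\ldots,Q_{n,m}$ be forms of fixed positive orders, with bounded norms and $\tau(Q_{n,j})\to0$. If $R_n=\sum_j\theta_jQ_{n,j}$ with fixed real $\theta_j$, then*
$$\mathbb Ee^{\mathrm iR_n(\mathbf X)}-\mathbb Ee^{\mathrm iR_n(\mathbf Z)}\to0.$$

*Proof.* By $L^2$ approximation, we may assume that all forms have finitely many terms. Grouping the terms of a form of order $k$ by their largest index gives
$$Q=\sum_ix_iQ^{(i)},\qquad\sum_i\|Q^{(i)}\|^2=\|Q\|^2,\tag{3}$$
where $Q^{(i)}$ has order $k-1$ and involves only indices below $i$.

Let $\mathbf U$ be a noise with $\mathbb E[U_i^4\mid\mathcal F_{i-1}]\le K$. The inequalities of Burkholder and Minkowski give $\|Q(\mathbf U)\|_4^2\le CK^{1/2}\sum_i\|Q^{(i)}(\mathbf U)\|_4^2$. By induction,
$$\|Q(\mathbf U)\|_4\le C(k,K)\|Q\|.\tag{4}$$

Suppose first that the $X_i$ are uniformly bounded, and take $\mathbf Z$ independent of the filtration. Write $R_n=a_i+x_ib_i$, where $a_i,b_i$ do not involve $x_i$, and evaluate $a_i,b_i$ at $(X_l)_{l<i}$ and $(Z_l)_{l>i}$. Given $\mathcal F_{i-1}$ and $(Z_l)_{l>i}$, the variables $X_i$ and $Z_i$ have the same first two moments. Replace the variables one at a time. By Taylor's formula and (4), the total error is at most
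$$C\sum_i\mathbb E|b_i|^3\le C\sum_{i,j}\operatorname{Inf}_i(Q_{n,j})^{3/2}\le C\sum_j\|Q_{n,j}\|^2\tau(Q_{n,j})^{1/2}\to0.$$

In general, enlarge the filtration by independent symmetric signs $\varepsilon_i$. For $M>0$, define
$$\bar X_i=X_i1_{\{|X_i|\le M\}}-m_i,\qquad m_i=\mathbb E[X_i1_{\{|X_i|\le M\}}\mid\mathcal F_{i-1}],\tag{5}$$
and let $r_i=\mathbb E[X_i^21_{\{|X_i|>M\}}\mid\mathcal F_{i-1}]\le1$. The conditional variances of $\bar X_i$ and $X_i-\bar X_i$ are $1-r_i-m_i^2$ and $r_i-m_i^2$. Thus
$$X_i^M=\bar X_i+(r_i+m_i^2)^{1/2}\varepsilon_i$$
is a uniformly bounded noise, and $\mathbb E[(X_i-X_i^M)^2\mid\mathcal F_{i-1}]=2r_i$.

Let $\delta_k(M)$ be the supremum of $\|Q(\mathbf X)-Q(\mathbf X^M)\|_2$ over forms of order $k$ and norm one. It remains to show that $\delta_k(M)\to0$ as $M\to\infty$.

We have $\delta_0=0$. Assume the claim for $k-1$, and let $P$ range over forms of order $k-1$ and norm one. The induction hypothesis and (4), applied to $\mathbf X^M$, show that $\{P(\mathbf X)^2\}$ is uniformly integrable. By (3),
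$$Q(\mathbf X)-Q(\mathbf X^M)=\sum_i(X_i-X_i^M)Q^{(i)}(\mathbf X)+\sum_iX_i^M\big(Q^{(i)}(\mathbf X)-Q^{(i)}(\mathbf X^M)\big).$$
Both sums consist of martingale differences, so
$$\delta_k(M)\le\Big(2\sup_{i,P}\mathbb E[r_iP(\mathbf X)^2]\Big)^{1/2}+\delta_{k-1}(M).$$
The supremum tends to zero, because $0\le r_i\le1$ and $\sup_i\mathbb Er_i\to0$. ∎

The next two lemmas are not new. Herry, Malicet and Poly [12] proved that limits of Gaussian polynomials of bounded degree are Gaussian polynomials. The weighted statement and its converse are due to Assaad [1, Theorems 2.4, 2.8 and 5.3]. We give short proofs in the form we need. The first follows the decomposition into primitive elements used in [1].

**Lemma 2.6.** *Let $F_{n,j}$, $j\in J$, lie in the Wiener chaos of order $p_j\ge1$ of $\mathbf Z$. If $(F_{n,j})_j$ converges in law, the limit is the law of some $(F_j)_j$ with $F_j\in\mathcal P_{p_j}(G)$, for one weighted family $G$.*

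*Proof.* All limits in this proof are taken along a fixed free ultrafilter. Let $\mathcal H$ be the Hilbert space of bounded sequences in $L^2$, modulo null sequences, with inner product $\lim\mathbb E\xi_n\eta_n$. The sequences in the $p$-th chaos form a closed subspace $\mathcal H_p$, and these subspaces are orthogonal. By hypercontractivity, multiplication $\mathcal H_r\times\mathcal H_s\to\mathcal H$ is continuous.

Let $\mathcal E_p$ consist of the elements of $\mathcal H_p$ orthogonal to all products $\mathcal H_r\mathcal H_{p-r}$, $0<r<p$. Write such an element as a sequence of multiple integrals $I_p(f_n)$. Since
$$\mathbb E[I_p(f_n)I_r(u)I_{p-r}(v)]=p!\langle f_n,u\otimes v\rangle,$$
the operator norm of $u\mapsto f_n\otimes_ru$ tends to zero. The contraction $f_n\otimes_rf_n$ has norm at most $\|f_n\|$ times this operator norm, so it also tends to zero.

Choose an orthonormal basis of each $\mathcal E_p$, give its elements weight $p$, and call the union $(\xi_\lambda)$. Since the contractions vanish, the fourth moment theorem and its multivariate version [16, Theorems 5.2.7 and 6.2.3, Lemma 6.2.1] give two conclusions. Every finite subfamily $(\xi_{\lambda,n})$ converges, with all moments, to i.i.d. standard normal variables $(G_\lambda)$. Also, with $\nabla$ the Malliavin derivative,
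$$\langle\nabla\xi_{\lambda,n},\nabla\xi_{\mu,n}\rangle\to w_\lambda1_{\{\lambda=\mu\}}$$
in $L^2$, and hence in every $L^s$, $s<\infty$. These conclusions hold along the ultrafilter because a failure would persist along a subsequence.

Let $\mathsf L$ be the Ornstein–Uhlenbeck generator. The chain rule and the identity $H_a''-xH_a'=-aH_a$ yield
$$\big\|\mathsf LH_\alpha(\xi_n)+w(\alpha)H_\alpha(\xi_n)\big\|_2\to0.$$
As $\mathsf L=-p$ on the $p$-th chaos, it follows that $H_\alpha(\xi)\in\mathcal H_{w(\alpha)}$.

We claim that the $H_\alpha(\xi)$ of weight $p$ span a dense subspace of $\mathcal H_p$. Suppose this holds for all smaller orders, and let $\eta\in\mathcal H_p$ be orthogonal to them. Then $\eta$ is orthogonal to the $H_\alpha(\xi)$ of every weight, hence to all polynomials in the $\xi_\lambda$. By the induction hypothesis and continuity of multiplication, $\eta\in\mathcal E_p$. It is also orthogonal to a basis of $\mathcal E_p$, so $\eta=0$.

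Thus $H_\alpha(\xi)\mapsto H_\alpha(G)$ extends to an isometry on each $\mathcal H_p$. The sequence $(F_{n,j})_n$ is bounded in $L^2$, as in Remark 2.4. Let $F_j$ be its image. Only countably many $\lambda$ occur. Approximation by finite expansions shows that $(F_{n,j})_j$ converges in law to $(F_j)_j$. ∎

**Lemma 2.7.** *Let $F_j\in\mathcal P_{p_j}(G)$, $p_j\ge1$, $j\in J$. There are forms $R_{n,j}$ of orders $p_j$ in the variables $x_3,x_4,\ldots$ such that $\tau(R_{n,j})\to0$ and $(R_{n,j}(\mathbf Z))_j\xrightarrow{d}(F_j)_j$.*

*Proof.* Choose disjoint sets $S(\lambda,l)\subset\{3,4,\ldots\}$ of size $w_\lambda$, for $l\ge1$. Put
$$T^N_{\lambda,a}=N^{-a/2}\sum_{\substack{l_1,\ldots,l_a\le N\\ \text{distinct}}}x_{S(\lambda,l_1)}\cdots x_{S(\lambda,l_a)},\qquad T_\alpha^N=\prod_\lambda T^N_{\lambda,\alpha_\lambda}.$$
The form $T^N_\alpha$ has order $w(\alpha)$, and $\tau(T_\alpha^N)=O(1/N)$. With $\pi_r=N^{-r/2}\sum_{l\le N}Z_{S(\lambda,l)}^r$, we have the identity of formal power series
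$$\sum_a\frac{t^a}{a!}T^N_{\lambda,a}(\mathbf Z)=\exp\Big(t\pi_1-\frac{t^2}2\pi_2+\frac{t^3}3\pi_3-\cdots\Big).$$
Here $\pi_1$ is asymptotically standard normal, $\pi_2\to1$, and $\pi_r\to0$ for $r\ge3$. Different $\lambda$ use independent variables, so $(T_\alpha^N(\mathbf Z))_\alpha\xrightarrow{d}(H_\alpha(G))_\alpha$. This proves the lemma for finitely many finite expansions. The general case follows by $L^2$ truncation and a diagonal choice of $N$. ∎

*Proof of Theorem 2.3.* The implication $3\Rightarrow1$ is Lemma 2.5, and $1\Rightarrow2$ is clear.

$4\Rightarrow3$. Suppose that (2) holds and $\operatorname{Inf}_{i_n}(Q_{n,j_0})\ge\delta>0$ along a subsequence. Write
$$Q_{n,j}(\mathbf Z)=A_{n,j}+Z_{i_n}B_{n,j},$$
where $A_{n,j}$ and $B_{n,j}$ do not involve $Z_{i_n}$. They lie in the chaoses of orders $k_j$ and $k_j-1$ and are bounded in $L^2$. Along a further subsequence they converge jointly in law. By Lemma 2.6 we may take the limits $A_j\in\mathcal P_{k_j}(G)$ and $B_j\in\mathcal P_{k_j-1}(G)$. Convergence of moments gives $\mathbb EB_{j_0}^2\ge\delta$. Hence $\nu$ splits.

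$2\Rightarrow4$. Suppose that $\nu$ splits and that the i.i.d. noise $\mathbf X$ inherits it. Apply Lemma 2.7 to $(A_j,B_j)_j$ to obtain forms $(R_{n,j},R'_{n,j})_j$. Then
$$Q_{n,j}=R_{n,j}+\frac{x_1-x_2}{\sqrt2}R'_{n,j}$$
satisfies (2). By Lemma 2.5, $Q_{n,j}(\mathbf X)$ converges in law to $A_j+UB_j$, where $U=(X_1-X_2)/\sqrt2$ is taken independent of $G$.

Choose $j$ with $B_j\ne0$. Since $A_j+UB_j\overset d=A_j+\zeta B_j$, the variable $UB_j$ has all moments, and so does $U$. The odd moments of $U$ vanish by symmetry. If $p$ is even and the moments of $U$ and $\zeta$ agree below order $p$, then
$$0=\mathbb E(A_j+UB_j)^p-\mathbb E(A_j+\zeta B_j)^p=(\mathbb EU^p-\mathbb E\zeta^p)\,\mathbb EB_j^p.$$
Thus all moments agree and $U$ is normal. By Cramér's decomposition theorem, $X_1$ is normal.

For the last assertion, suppose that $\mathbf X$ is not admissible. Then there is $\delta>0$ such that
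$$\mathcal I_M=\{i:\mathbb E[X_i^21_{\{|X_i|>M\}}]>\delta\}$$
is infinite for every $M$. Take forms satisfying (2), and choose $j$ with $\sigma^2:=\int x^2\nu_j(dx)>0$. We may assume that $Q_n:=Q_{n,j}=\sum_Sc_{n,S}x_S$ has finitely many terms. Choose $M_n>n\sum_S|c_{n,S}|$. Permuting the variables in all the forms simultaneously does not affect (2), so we may also assume that $Q_n$ uses only indices in $\mathcal I_{M_n}$.

Define $\bar X_i$ by (5) with $M=M_n$. Then $\mathbb E[|X_i-\bar X_i|\mid\mathcal F_{i-1}]\le2/M_n$. Telescoping each product gives
$$\mathbb E|Q_n(\mathbf X)-Q_n(\bar{\mathbf X})|\le2k_j/n.$$
Every form $Q$ of positive order with indices in $\mathcal I_{M_n}$ satisfies $\mathbb EQ(\bar{\mathbf X})^2\le(1-\delta)\|Q\|^2$. For order one this follows from orthogonality. For higher orders it follows by induction from (3), since the conditional variances of the $\bar X_i$ are at most one.

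Now $\|Q_n\|^2\to\sigma^2$. By Fatou's lemma, any limit in law of $Q_n(\mathbf X)$ has second moment at most $(1-\delta)\sigma^2$. Therefore $\mathbf X$ does not inherit $\nu$. ∎

Theorem 2.3 leads to a criterion that involves only the tails of the limit.

**Theorem 2.8.** *Suppose that (2) holds. Assume that, for each $j$, the integral $\int e^{tx}\nu_j(dx)$ is finite either for all $t>0$ or for all $t<0$. Then $(Q_{n,j}(\mathbf X))_j\xrightarrow{d}\nu$ for every admissible noise $\mathbf X$.*

Taking $\nu=N(\mathbf 0,\Sigma)$ gives [3, Theorem 2.1]. The criterion also covers every limit whose marginals are each bounded on one side, with arbitrary dependence between the coordinates. The proof uses a lower bound on Laplace transforms.

**Lemma 2.9.** *Let $F=\sum_\alpha c_\alpha H_\alpha(G)$ be a Gaussian polynomial. For real $t$ and finitely supported $h$,*
$$\log\mathbb Ee^{tF}\ge t\sum_\alpha c_\alpha h^\alpha-\frac{|h|^2}2.\tag{6}$$
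*If $\mathbb Ee^{c|F|}<\infty$ for some $c>0$, then $F$ has degree at most two. If this holds for all $c>0$, then $F$ has degree at most one.*

*Proof.* Let $\mathbb E_h$ denote expectation under the density $\exp(\langle h,G\rangle-|h|^2/2)$. Then $\mathbb E_hH_\alpha(G)=h^\alpha$. Jensen's inequality, applied to
$$\mathbb Ee^{tF}=\mathbb E_h\exp\big(tF-\langle h,G\rangle+|h|^2/2\big),$$
gives (6). For the other assertions, choose $h$ at which the top-degree part of $\sum c_\alpha h^\alpha$ is nonzero. Give $t$ the same sign, replace $h$ by $rh$, and let $r\to\infty$. ∎

*Proof of Theorem 2.8.* Let $F=A+\zeta B$ with $A\in\mathcal P_k(G)$, $0\ne B\in\mathcal P_{k-1}(G)$ and $k\ge2$. We show that $\mathbb Ee^{tF}=\infty$ for large $t$. The same then applies to $-F$, so a law satisfying the hypothesis cannot split.

Write $A=\sum a_\alpha H_\alpha(G)$ and $B=\sum b_\alpha H_\alpha(G)$. Choose $\beta$ with $b_\beta\ne0$, and let $\Lambda_0$ be its support. On $\mathbb R^{\Lambda_0}$ define the polynomials $a(h)=\sum a_\alpha h^\alpha$ and $b(h)=\sum b_\alpha h^\alpha$. By (6), for all real $z$,
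$$\log\mathbb Ee^{tF}\ge t\big(a(h)+zb(h)\big)-\frac{z^2+|h|^2}2.\tag{7}$$

Suppose first that $w_\lambda\le k/2$ for all $\lambda\in\Lambda_0$. Choose $h$ with $b(h)\ne0$, and then $z$ with $a(h)+zb(h)=1$. For $r\ge1$, replace $z$ by $rz$ and $h_\lambda$ by $r^{w_\lambda}h_\lambda$. The right side of (7) becomes at least
$$r^k\Big(t-\frac{z^2+|h|^2}2\Big),$$
which tends to infinity with $r$ when $t$ is large.

Otherwise some $\lambda\in\Lambda_0$ has $w_\lambda>k/2$. Then $a$ and $b$ are affine in $h_\lambda$, and the coefficient of $h_\lambda$ in $b$ is a nonzero polynomial in the other coordinates. Fix those coordinates so that it equals some $c\neq0$. Take $z=r$ and $h_\lambda=r\operatorname{sign}c$. The right side of (7) is $(t|c|-1)r^2+O(r)$, which again tends to infinity when $t$ is large. ∎

When the limit has an exponential moment, the answer is fully explicit. The representation (8) below is known [1, Theorem 6.2]; the new assertions are (a) and (b).

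**Theorem 2.10.** *Let $J$ be a single point, $k\ge2$, and $\nu\in\mathcal L_k$. Assume that $\int e^{c|x|}\nu(dx)<\infty$ for some $c>0$, which is automatic if $k=2$. Then $\nu$ is the law of*
$$\sigma N_0+\sum_l\lambda_l(N_l^2-1),\tag{8}$$
*with i.i.d. standard normal $N_l$ and a possibly empty, square summable family of nonzero $\lambda_l$.*

*(a) If $k=2$, then $\nu$ is universal if and only if all $\lambda_l$ have the same sign.*

*(b) If $k\ge3$, then $\nu$ is universal if and only if $\lambda_l+\lambda_{l'}\ne0$ for all $l,l'$.*

*Proof.* By Lemma 2.6, $\nu$ is the law of some $F\in\mathcal P_k(G)$. By Lemma 2.9, every such $F$ has degree at most two.

Let $E_w\subset\ell^2(\Lambda)$ be spanned by the coordinates of weight $w$, with $E_w=\{0\}$ for $w\le0$. The elements of $\mathcal P_k(G)$ of degree at most two are exactly the variables $I_1(v)+I_2(T)$, where $T$ is a symmetric Hilbert–Schmidt operator and
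$$v\in E_k,\qquad TE_w\subset E_{k-w}\quad\text{for all }w.$$
In particular $Tv=0$, and diagonalizing $T$ gives (8). The cumulants of $\nu$ determine $\sum_l\lambda_l^p$ for all $p\ge3$. Hence they determine the nonzero eigenvalues of $T$, with multiplicities.

We may rotate the coordinates within $E_1$. It follows that $\nu$ splits if and only if, in some representation, there is a unit vector $e\in E_1$ with
$$\langle Te,e\rangle=0,\qquad Te\ne0.\tag{9}$$
In that case $\zeta=I_1(e)$ and $B=2I_1(Te)$.

If $k=2$, then $T$ acts on $E_1$ and vanishes on its orthogonal complement. So (9) has a solution exactly when $T$ is indefinite. This proves (a).

Let $k\ge3$. If (9) holds, $T$ is nonzero on the invariant subspace $E_1\oplus E_{k-1}$. There it anticommutes with the reflection $(x,y)\mapsto(x,-y)$, so it has two opposite nonzero eigenvalues.

Conversely, suppose that $\lambda_1=-\lambda_2$. These two terms of (8) can be written as $2\lambda_1\zeta G'$, with $\zeta,G'$ independent standard normal. Give $G'$ weight $k-1$ and $N_0$ weight $k$. If $k$ is even, give the remaining $N_l$ weight $k/2$. If $k$ is odd, $T$ anticommutes with the operator equal to $(-1)^w$ on $E_w$. All the $\lambda_l$ then come in opposite pairs, and each remaining pair is a multiple of a product of variables of weights $1$ and $k-1$. In both cases $\nu$ splits. ∎

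**Remark 2.11.** The half-line in Theorem 2.8 cannot be replaced by a bounded interval. For $c>0$, the law of $cN_1N_2$ has a finite Laplace transform on $(-1/c,1/c)$ and splits at every order. For one quadratic form, (a) says that the condition of Theorem 2.8 is also necessary.

Universality can depend on the order. The law of $2(N_1^2-1)-(N_2^2-1)$ is universal at the orders $4,6,\ldots$, but not at order two.

**Remark 2.12.** For $q\ge2$, the law of $H_q(N_0)$ is universal at every order at which it is a limit, although both tails are heavy when $q$ is odd. To see this, let $F$ be a Gaussian polynomial with this law and top component $I_d(f)$. Borell's theorem [7] states that
$$\lim_{x\to\infty}x^{-2/d}\log\mathbb P(|F|>x)=-\tfrac12s^{-2/d},\qquad s=\max_{|h|=1}|\langle f,h^{\otimes d}\rangle|.$$
Thus $d=q$ and $s=1$. Equality must then hold in $q!=\mathbb EF^2\ge q!\|f\|^2\ge q!s^2$, so $F=\pm H_q(I_1(h))$ for a unit vector $h$. Such a variable is affine in $\zeta$ only if it does not involve $\zeta$.

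**Remark 2.13.** Definition 2.2 must refer to all representations of the law. Let $z,v$ be complex variables whose four real components are i.i.d. standard normal. The polynomial $\operatorname{Re}(z^2v^2)$ lies in the fourth chaos, and its second derivative is not identically zero in any nonzero direction. By rotation invariance it has the same law as $2\zeta\operatorname{Re}(zv^2)$, so its law splits at order four. We do not have a procedure that decides splitting for an arbitrary law.

## 3 Application: long memory and its boundary

### 3.1 The setting

Let $q\ge1$ and $0<D<1/q$, and let $\mathbb B$ be a Brownian motion. Up to normalization, the Hermite process of order $q$ [11, 21] is
$$F_q(t)=c_D^q\int_{\mathbb R^q}'\int_0^t\prod_{a=1}^q(s-x_a)_+^{-(1+D)/2}\,ds\ \mathbb B(dx_1)\cdots\mathbb B(dx_q).\tag{10}$$
The prime excludes the diagonals, and $c_D>0$ is chosen so that
$$c_D^2\int_{\mathbb R}(s-x)_+^{-(1+D)/2}(t-x)_+^{-(1+D)/2}dx=|s-t|^{-D}.\tag{11}$$
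The process $W=F_1$ is a fractional Brownian motion, and $F_2$ is the Rosenblatt process. The pair $(W,F_q)$ has stationary increments and is jointly self-similar, with indices $1-D/2$ and $1-qD/2$.

For the boundary between short and long memory we use the model of [3]. Let $k\ge2$, let the $\epsilon_i$ be i.i.d. with mean zero and variance one, and set
$$V(n)=\sum_{i_1,\ldots,i_k<n}a(n-i_1,\ldots,n-i_k)\epsilon_{i_1}\cdots\epsilon_{i_k}.$$
The coefficient $a$ is symmetric and vanishes on the diagonals. Elsewhere $a=g\ell$, where $\ell(\mathbf i)\to1$ as $|\mathbf i|\to\infty$. The function $g$ is a.e. continuous and homogeneous of degree $-(k+1)/2$, and
$$|g(\mathbf x)|\le c\sum_{j=1}^m\prod_{l=1}^kx_l^{\gamma_{jl}},\qquad-1<\gamma_{jl}<-\tfrac12,\qquad\sum_l\gamma_{jl}=-\tfrac{k+1}2.\tag{12}$$
Assume also that $\int_{\mathbb R_+^k}g(\mathbf x)g(\mathbf x+\mathbf 1)d\mathbf x>0$. Under the further condition $\mathbb E|\epsilon_0|^3<\infty$, Bai and Taqqu [3, Theorem 3.3] proved that
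$$S_N(t):=\frac1{\sqrt{N\ln N}}\sum_{n=1}^{[Nt]}V(n)\Rightarrow\sigma\mathbb B(t)\tag{13}$$
in $D[0,1]$ with the uniform metric, where $\sigma^2=\lim_N\mathbb ES_N(1)^2$.

### 3.2 Statement of the limit theorems

Non-central limit theorems for general noise are usually derived from $L^2$ convergence of rescaled coefficients, as in [2]. The first result needs no such structure.

**Theorem 3.1 (Hermite limits).** *Let $q\ge1$ and $0<D<1/q$. Let $\mathbf X$ be an admissible noise, and let all the forms below have a fixed order $k\ge2$.*

*(a) If $q$ is even and $Q_n(\mathbf Z)\xrightarrow{d}F_q(1)$, then $Q_n(\mathbf X)\xrightarrow{d}F_q(1)$.*

*(b) For any $q$, if the finite-dimensional distributions of $(Q_{n,t}(\mathbf Z))_{t\in[0,1]}$ converge to those of $F_q$, then so do those of $(Q_{n,t}(\mathbf X))_{t\in[0,1]}$.*

**Remark 3.2.** We do not know whether (a) holds for odd $q\ge3$. It does not extend to the generalized Hermite processes of [2].

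For a counterexample, take $q=k=2$ and replace the two exponents in (10) by distinct $\gamma_1,\gamma_2\in(-1,-1/2)$ with $\gamma_1+\gamma_2>-3/2$. The associated quadratic form at time one is a positive multiple of
$$\phi\mapsto\int_0^1\phi_1(s)\phi_2(s)ds,\qquad\phi_a(s)=\int(s-x)_+^{\gamma_a}\phi(x)dx.$$
For $\phi=b1_{[-T-1,-T]}-1_{[-2T-1,-2T]}$, we have $T^{-\gamma_a}\phi_a\to b-2^{\gamma_a}$ uniformly on $[0,1]$ as $T\to\infty$. Varying $b$ gives both signs. By Theorem 2.10, this law is not universal at order two.

The second result removes the third moment condition from (13).

**Theorem 3.3 (Boundary case).** *For the process $V$ of Section 3.1, the convergence (13) holds for every i.i.d. sequence $(\epsilon_i)$ with mean zero and variance one.*

### 3.3 Proof of Theorem 3.1

For $s$ in a dyadic interval $I\subset[0,1]$ of length $2^{-l}$, let $Y_l(s)$ be the increment of $W$ over $I$ divided by $|I|$. For a centered normal $Y$ with variance $\sigma^2$, write ${:}Y^j{:}=\sigma^jH_j(Y/\sigma)$.

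The kernel $K(s,t)=|s-t|^{-D}$ belongs to $L^q([0,1]^2)$. Let $K_l$ and $K_{ll}$ be its dyadic averages at level $l$ in one and in both variables. Both converge to $K$ in $L^q$, and $K_{ll}$ is the covariance of $Y_l$. By (11),
$$\mathbb E\Big(\int_0^t{:}Y_l(s)^q{:}\,ds-F_q(t)\Big)^2=q!\iint_{[0,t]^2}(K_{ll}^q-2K_l^q+K^q)\to0.\tag{14}$$
Norms of deterministic functions below are taken on $[0,1]$.

**Lemma 3.4.** *For a square integrable random variable $\eta$, the functions $u_l(s)=\mathbb E[\eta Y_l(s)]$ form a dyadic martingale on $[0,1]$, and*
$$\|u_l-u_{l-1}\|_2\le C2^{-l(1-D)/2}(\mathbb E\eta^2)^{1/2}.$$

*Proof.* The martingale property follows from the definition of $Y_l$. Put $\omega_i=W(i)-W(i-1)$. On the $i$-th dyadic interval of length $2^{1-l}$ we have $Y_l-Y_{l-1}=\pm\Delta_i$, where
$$(\Delta_i)_i\overset d=2^{lD/2-1}(\omega_{2i}-\omega_{2i-1})_i.$$
The covariance of $(\omega_{2i}-\omega_{2i-1})_i$ at lag $n$ is a second difference of the covariance of $\omega$. It is $O(n^{-D-2})$, hence summable. So the covariance matrix of $(\Delta_i)$ has operator norm at most $C2^{lD}$, and $\sum_i(\mathbb E\eta\Delta_i)^2\le C2^{lD}\mathbb E\eta^2$. Multiplying by $2^{1-l}$ gives the bound. ∎

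The next lemma is a stability estimate of the type used in Euclidean field theory. The idea of absorbing the mixed terms into the top power and the Cameron–Martin norm comes from the variational method of Barashkov and Gubinelli [4].

**Lemma 3.5.** *If $q$ is even, then $\mathbb Ee^{-\theta F_q(1)}<\infty$ for every $\theta>0$.*

*Proof.* Fix a level $L$. Write $Y_L$ as a linear function of a finite standard normal vector $G$, and put $\Phi(G)=\int_0^1{:}Y_L^q{:}$. This polynomial is bounded below. The dual form of Talagrand's Gaussian transport inequality [6] gives
$$\log\mathbb Ee^{-\theta\Phi(G)}\le\mathbb E\sup_h\Big(-\theta\Phi(G+h)-\frac{|h|^2}2\Big).\tag{15}$$
We bound the right side uniformly in $L$.

Define $u_l$ as in Lemma 3.4, with $\eta=\langle h,G\rangle$. The shift by $h$ adds $u:=u_L$ to $Y_L$, so
$$\Phi(G+h)=\Phi(G)+\|u\|_q^q+\sum_{j=1}^{q-1}\binom qj\int_0^1{:}Y_L^j{:}\,u^{q-j}.\tag{16}$$
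Fix $1\le j\le q-1$, and set $r=q-j$ and $\kappa=j/(q-1)$. Then
$$\kappa(1-D)-jD=\kappa(1-qD)>0,\qquad\frac\kappa2+\frac{r-\kappa}q=1-\frac\kappa2<1.\tag{17}$$
Choose $0<\delta<\kappa(1-qD)/2$ and put
$$M_j=\max_I|I|^{-1+jD/2+\delta}\Big|\int_I{:}Y_L^j{:}\Big|,$$
where $I\subset[0,1]$ ranges over the dyadic intervals of length at least $2^{-L}$. By Jensen's inequality, the integral has variance at most $j!\iint_{I^2}K^j=C|I|^{2-jD}$. Hypercontractivity gives $\mathbb EM_j^p\le C_p\sum_I|I|^{\delta p}$. Taking $p>1/\delta$ shows that every moment of $M_j$ is bounded uniformly in $L$.

We have $|x^r-y^r|\le C|x-y|^\kappa(|x|+|y|)^{r-\kappa}$, and $\|u_l\|_q\le\|u\|_q$ for $l\le L$. Hölder's inequality, (17) and Lemma 3.4 therefore yield
$$\|u_l^r-u_{l-1}^r\|_1\le C2^{-l\kappa(1-D)/2}|h|^\kappa\|u\|_q^{r-\kappa}.$$
The function $u_l^r-u_{l-1}^r$ is constant on dyadic intervals of length $2^{-l}$. Telescoping, and using the choice of $\delta$ to sum the series,
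$$\begin{aligned}\Big|\int_0^1{:}Y_L^j{:}\,u^r\Big|&\le M_j|u_0|^r+M_j\sum_{l=1}^L2^{l(jD/2+\delta)}\|u_l^r-u_{l-1}^r\|_1\\&\le CM_j\big(\|u\|_q^r+|h|^\kappa\|u\|_q^{r-\kappa}\big).\end{aligned}$$
By Young's inequality and (17), for every $\varepsilon>0$ this is at most
$$\varepsilon\big(\|u\|_q^q+|h|^2\big)+C_\varepsilon\big(1+M_j^{2q}\big).$$
Insert this in (16), with $\varepsilon$ small depending on $\theta$ and $q$. The supremum in (15) is then at most $-\theta\Phi(G)+C\sum_j(1+M_j^{2q})$, whose expectation is bounded in $L$. Now (14) and Fatou's lemma complete the proof. ∎

For odd $q$ we use cubic variations. That variations of a Hermite process produce other Hermite processes is the reproduction property of Chronopoulou, Tudor and Viens [9], who treated quadratic variations.

**Lemma 3.6.** *Let $q\ge3$ be odd. There are constants $b_N$ such that, for dyadic $t\in[0,1]$ and $N=2^l\to\infty$,*
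$$b_N\sum_{i=1}^{Nt}\Big(F_q\big(\tfrac iN\big)-F_q\big(\tfrac{i-1}N\big)\Big)^3\to W(t)\quad\text{in }L^2.$$

*Proof.* Put $\xi_i=F_q(i)-F_q(i-1)$ and $\omega_i=W(i)-W(i-1)$. By the diagram formula, (11) and Tonelli's theorem, a joint moment of these variables equals
$$\sum_\gamma\int\prod_{(a,b)\in\gamma}|s_a-s_b|^{-D}\prod_ads_a.$$
Each factor $\xi_i$ or $\omega_i$ is a vertex with $q$ legs or one leg, respectively, and its variable ranges over $[i-1,i]$. The sum is over perfect matchings of the legs with no edge inside a vertex. All terms are nonnegative, so each is finite.

Consider $\mathbb E\xi_1^3\xi_{1+n}^3$. Since $3q$ is odd, every matching has an odd number of edges between the two groups of three vertices. Each such edge contributes $n^{-D}(1+o(1))$, uniformly. The integral of the remaining factors does not depend on $n$, and the case $n=2$ shows that it is finite. Hence
$$\mathbb E\xi_1^3\xi_{1+n}^3=(c^2+o(1))n^{-D}.$$
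Here $c$ is the sum of the integrals over $[0,1]^3$ for those matchings on three vertices that leave exactly one leg free. There is such a matching, with edge multiplicities $(q-1)/2$, $(q-1)/2$ and $(q+1)/2$. So $c>0$.

In the same way, $\mathbb E\xi_1^3\omega_{1+n}$ and $\mathbb E\omega_1\xi_{1+n}^3$ equal $(c+o(1))n^{-D}$, and $\mathbb E\omega_1\omega_{1+n}\sim n^{-D}$. The centered stationary sequence $\xi_i^3-c\omega_i$ therefore has covariance $o(n^{-D})$. Its partial sums of length $N$ have variance $o(N^{2-D})$. Joint self-similarity gives the lemma, with $b_N=c^{-1}N^{3(1-qD/2)+D/2-1}$. ∎

*Proof of Theorem 3.1.* For even $q$, both parts follow from Lemma 3.5, self-similarity and Theorem 2.8. That theorem also covers $q=1$.

Let $q\ge3$ be odd. Let $J$ consist of the dyadic points of $[0,1]$ and the finitely many times under consideration. Suppose that $F'(t)=A_t+\zeta B_t$, $t\in J$, has the law of $(F_q(t))_{t\in J}$, with $A_t\in\mathcal P_k(G)$ and $B_t\in\mathcal P_{k-1}(G)$. By Theorem 2.3, it suffices to show that every $B_t$ vanishes.

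The sums of Lemma 3.6, formed with $F'$, are Cauchy in $L^2$. Their limits $W'(t)$ are Gaussian polynomials in $(\zeta,G)$ of degree at most $3k$, and $(W',F')$ has the law of $(W,F_q)$ at dyadic times. Each $W'(t)$ is centered normal, so it lies in the first chaos by Lemma 2.9.

Define $Y_l'$ from $W'$ and put $u_l(s)=\mathbb E[\zeta Y'_l(s)]$. Relation (14) holds for $(W',F')$, and $F'(t)$ is affine in $\zeta$. Thus, for dyadic $t$,
$$0=\mathbb E[H_q(\zeta)F'(t)]=q!\lim_{l\to\infty}\int_0^tu_l(s)^q\,ds.\tag{18}$$
The function $u_l-u_{l-1}$ is constant on intervals of length $2^{-l}$. By Lemma 3.4,
$$\|u_l-u_{l-1}\|_q\le2^{l(1/2-1/q)}\|u_l-u_{l-1}\|_2\le C2^{l(D/2-1/q)}.$$
These bounds are summable, so $u_l$ converges in $L^q$ to some $u$. By (18), $u=0$ a.e. The $u_l$ are the dyadic averages of $u$, so they all vanish.

It follows that $W'$ is a function of $G$ alone. By (14) the same holds for $F'(t)$ at dyadic $t$, and by $L^2$ continuity for all $t\in J$. Hence $B_t=\mathbb E[\zeta F'(t)\mid G]=0$. ∎

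### 3.4 Proof of Theorem 3.3

We use the maximal inequality of Móricz [14, Theorem 1]. Suppose that $\mathbb E|T_{m'}-T_m|^4\le\Gamma(m,m')^2$ for $0\le m<m'\le N$, where $\Gamma\ge0$ is superadditive over adjacent intervals. Then $\mathbb E\max_{m\le N}|T_m-T_0|^4\le C\,\Gamma(0,N)^2$, with an absolute constant $C$.

*Proof.* Extend $a$ by zero. For $S=\{i_1,\ldots,i_k\}$, put
$$c_S(m,m')=\frac{k!}{\sqrt{N\ln N}}\sum_{m<n\le m'}a(n-i_1,\ldots,n-i_k),$$
so that $S_N(t)=\sum_Sc_S(0,[Nt])\epsilon_S$. Define $c_S^*$ in the same way with $|a|$ in place of $a$.

For $\gamma,\gamma'\in(-1,-1/2)$, comparison with an integral gives $\sum_{p\ge1}p^\gamma(p+n)^{\gamma'}\le C(1+n)^{\gamma+\gamma'+1}$. By (12), $\sum_{\mathbf i}|a(\mathbf i)a(\mathbf i+n\mathbf 1)|\le C/(1+n)$. Hence
$$\sup_{N\ge2}\sum_Sc_S^*(0,N)^2<\infty.\tag{19}$$

Obtain $\epsilon_i'$ by truncating, centering and rescaling $\epsilon_i$ to variance one. The correlation $\rho=\mathbb E\epsilon_i\epsilon_i'$ tends to one as the truncation level grows. The corresponding process $S_N'$ satisfies (13), by [3, Theorem 3.3].

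Let $(\tilde\epsilon_i,\tilde\epsilon_i')_i$ be an independent copy of $(\epsilon_i,\epsilon_i')_i$. Set $U_i=\epsilon_i-\tilde\epsilon_i$ and $U_i'=\epsilon_i'-\tilde\epsilon_i'$. Then $\mathbb E[U_S-U_S'\mid\epsilon]=\epsilon_S-\epsilon_S'$, and the pairs $(U_i,U_i')$ are independent and symmetric. With independent symmetric signs $r_i$, Jensen's inequality gives
$$\mathbb E\sup_t|S_N(t)-S_N'(t)|^2\le\mathbb E\max_{m\le N}T_m^2,\qquad T_m=\sum_Sc_S(0,m)(U_S-U_S')r_S.$$

Condition on $U$ and $U'$. By Bonami's inequality, $\|Q(r)\|_4^2\le3^k\|Q\|^2$ for every form $Q$ of order $k$. So the hypothesis of the maximal inequality holds with
$$\Gamma(m,m')=3^k\sum_Sc_S^*(m,m')^2(U_S-U_S')^2.$$
This function is superadditive, because each $c_S^*$ is nonnegative and additive. Therefore $\mathbb E[\max_mT_m^2\mid U,U']\le C\,\Gamma(0,N)$.

Finally, $\mathbb E(U_S-U_S')^2=2^{k+1}(1-\rho^k)$. Together with (19), this gives
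$$\sup_{N\ge2}\mathbb E\sup_t|S_N(t)-S_N'(t)|^2\le C(1-\rho^k).$$
The constant $\sigma$ in (13) depends only on $a$. Letting $\rho\to1$ proves (13) for $S_N$. ∎
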